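# Provable Recovery of Pure Interactions from Random Forests: A Sharp Threshold for Trees and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Forests (RFs) are often used to search for features that act only through interactions. Greedy splits receive no marginal signal from such features, and RF predictions can need exponentially many samples in the dimension $p$ to reflect them. It has remained unclear whether the fitted trees nevertheless find these features, and how large the forest must be. We answer both questions for Breiman's classification forest on uniform binary features, for every sparse target. Each signal feature has an explicit combinatorial cost $\ell$. With $n$ observations, $B$ trees and the default $\sqrt p$ candidates per node, thresholding the impurity decrease recovers the feature if $nB\ge p^{\ell+\delta}$ and $n/\log p\to\infty$. If $nB\le p^{\ell-\delta}$, the forest contains no informative split on it. The same threshold holds with a constant fraction of candidates when $n=p^{o(1)}$. In that case the bootstrap is essential: without it, superpolynomially many trees are needed at polylogarithmic sample sizes.

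## 1 Introduction

Random Forests (RFs) [1] are a standard tool for screening many features with few observations. One reason for their use in genetics is that a decision path involves several features at once, so a forest might reveal interactions that marginal tests miss [2]. The critical case is a *pure* interaction, such as a parity, in which no participating feature has an effect of its own. A greedy tree can enter such an interaction only by accident.

Whether forests detect these interactions has been examined repeatedly by simulation, with largely negative conclusions [3, 4, 5]. For prediction there is also a negative theorem: a forest needs $\exp(\Omega(p))$ observations to learn the parity of two out of $p$ features, however many trees it has [6]. That theorem concerns the average of the trees. It leaves open whether some trees find the interaction. All trees reuse the same data, so one cannot assume that more trees provide more independent chances.

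In this paper, we determine when the trees find it. We leave the forest unchanged and select every feature that has a split with a sufficiently large impurity decrease. For each signal feature we obtain a sharp threshold on the product of the sample size $n$ and the number of trees $B$. For a parity of order $s$ and $m=\sqrt p$ candidates per node, the threshold is

$$n\,B\,m=p^{\,s+o(1)}.$$

Trees can thus replace observations one for one, down to the information-theoretic scale $n\approx\log p$. In particular, a forest of polynomial size followed by a simple refit learns every fixed sparse target as soon as $n/\log p\to\infty$.

The proof shows that splits on noise features are useful. They lead different trees into cells that share few observations, and in these cells the accidental correlations of a hidden feature with the label are nearly independent. When $m$ is proportional to $p$, this diversity comes from the bootstrap.

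### 1.1 Related work

High-dimensional guarantees for greedy trees assume marginal signal, through submodularity [7], sufficient impurity decrease [8] or additivity [9]. Tan, Klusowski and Balasubramanian [6] relate the limits of greedy prediction to the merged-staircase property of [10]. They compare a decision path with an auxiliary path on which hidden features behave like noise. Our lower bounds adapt that idea to count several successive accidents.

Behr, Wang, Li and Yu [11] recover Boolean interactions from decision paths when $n/\log p\to\infty$, giving a theoretical basis for iterative RFs [12]. We use two of their devices: discarding splits with small impurity decrease, and using the candidate sets to prescribe the order of the signal splits. In their model every signal feature has a marginal effect, and their trees are grown without resampling.

The closest results on pure interactions concern infinite samples. Louppe et al. [13] show that totally randomized trees give positive importance to exactly the relevant features. Sutera et al. [14] count the trees that random subspace methods need to find such features. With infinite samples, sampling noise does not decide the splits and data reuse is not an issue. Other methods expose interactions by changing the algorithm, through deliberate reweighting [15] or additional random splits [16]. A related trade-off between data and width in neural networks is studied in [17].

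The bootstrap is usually analyzed as a means of variance reduction [18], and much of RF theory replaces or omits it [19]. To our knowledge, neither a finite-sample threshold for pure interactions in Breiman's forest nor a superpolynomial saving in trees due to the bootstrap has been established before.

### 1.2 Paper structure

Section 2 describes the forest and the selection rule. Section 3 defines the model and the cost of a feature. Section 4 states the main results and derives them from four propositions. Section 5 gives examples and an application to prediction, and Section 6 discusses limitations. The propositions are proved in the appendix.

## 2 Methodology

We observe $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ with $\mathbf x_i\in\{-1,1\}^p$ and $y_i\in\{0,1\}$.

### 2.1 Review of RF

A *cell* $C$ is a subcube obtained by fixing the features in a set $J(C)\subseteq[p]$. Its depth is $d(C)=|J(C)|$.

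Each tree uses its own bootstrap sample of size $n$, in which observation $i$ occurs $W_i$ times. Let $N(C)=\sum_{\mathbf x_i\in C}W_i$. Let $\bar y_C$ and $\bar x_{k,C}$ be the weighted means in $C$ of the label and of feature $k$.

Feature $k$ is *admissible* in $C$ if both halves $C_\pm=C\cap\{x_k=\pm1\}$ have positive weight. Its impurity decrease is then

$$
\Delta(C,k)=\frac{N(C_+)N(C_-)}{nN(C)}(\bar y_{C_+}-\bar y_{C_-})^2
=\frac{\big(\sum_{\mathbf x_i\in C}W_i(y_i-\bar y_C)x_{ik}\big)^2}{nN(C)(1-\bar x_{k,C}^2)}.\tag{1}
$$

Up to a constant factor, this is the Gini decrease weighted by node size.

At each node, a uniform *candidate set* of $m$ features is drawn independently. The node is split on the admissible candidate with the largest decrease. It becomes a leaf if its labels agree or no candidate is admissible. Ties are resolved by independent uniform marks $U_1,\dots,U_p$, drawn once for the forest, which amounts to shuffling the columns. The forest consists of $B$ such trees.

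### 2.2 SplitScreen

Put

$$\kappa=\frac{n}{\log p},\qquad \epsilon=\frac{(\log\kappa)^2}{\kappa},\qquad d_\epsilon=\lceil\log_2(1/\epsilon)\rceil .\tag{2}$$

The threshold $\epsilon$ requires no knowledge of the target.

> **Algorithm 1: SplitScreen**
>
> **Input:** the data, the number of candidates $m$, the number of trees $B$.
>
> 1. Grow an RF as in Section 2.1.
> 2. Return the set $\hat S$ of features $k$ such that some node $C$ of some tree is split on $k$ with $\Delta(C,k)\ge\epsilon$.

## 3 Sparse model and assumptions

### 3.1 Sparse model and discovery cost

**Definition 1 (Sparse model).** The observations are independent copies of $(X,Y)$ with $\mathbb P(Y=1\mid X)=f(X_S)$, where $f:\{-1,1\}^S\to[0,1]$ depends on each of its $s=|S|\ge1$ arguments. The features in $S$ are *signal* features and the others are *noise* features.

The *state* of a cell consists of its constraints on signal features. A feature $k\notin J(C)$ is *visible* in $C$ if

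$$\mathbb E(Y\mid X\in C,\,X_k=1)\ne\mathbb E(Y\mid X\in C,\,X_k=-1).$$

For uniform $X$, visibility depends only on the state, and noise features are never visible. A split on a signal feature that is not visible is called *blind*.

**Definition 2 (Route and discovery cost).** A *route* to $j\in S$ is a sequence

$$R=\big((j_1,b_1),\dots,(j_{r-1},b_{r-1}),j_r\big),\qquad j_r=j,$$

of distinct signal features with signs $b_t\in\{-1,1\}$. Write $\sigma_t$ for the state given by its first $t$ pairs. We require that $j_r$ be visible in $\sigma_{r-1}$.

Step $t$ is visible if $j_t$ is visible in $\sigma_{t-1}$, and blind otherwise. For $\mu\in(0,1]$, define

$$c_\mu(R)=\#\{\text{blind steps}\}+(1-\mu)\,\#\{\text{visible steps}\},\qquad \ell_\mu(j)=\min_{R\text{ a route to }j}c_\mu(R).$$

When $m=p^\mu$, a visible feature only has to be drawn, which has probability $p^{-(1-\mu)}$. A blind feature must also beat about $m$ noise features. This explains the two prices.

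A tree *contains* $R$ if it has a node that is split on $j_r$ and whose preceding signal splits are exactly $(j_1,b_1),\dots,(j_{r-1},b_{r-1})$, in this order. Noise splits may occur anywhere on the path.

### 3.2 Model assumptions

All limits are taken as $p\to\infty$.

**C1 (Uniform features).** $X$ is uniform on $\{-1,1\}^p$.

**C2 (Fixed target).** The function $f$ does not change with $p$.

**C3 (Sample size).** $n/\log p\to\infty$, and $n=p^{\alpha+o(1)}$ for some $\alpha\in[0,\infty)$.

No heredity, monotonicity or genericity of $f$ is assumed.

### 3.3 Assumptions on the RF tree ensemble

**A1 (Number of candidates).** $m=p^{\mu+o(1)}$ for some $\mu\in(0,1]$, and $m\le(1-c_0)p$ for a constant $c_0>0$.

**A2 (Number of trees).** $B=p^{\beta+o(1)}$ for some $\beta\in[0,\infty)$.

The usual choices $m=\sqrt p$ and $m=p/3$ correspond to $\mu=1/2$ and $\mu=1$.

## 4 Main theoretical results

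We write *whp* for "with probability tending to one".

**Theorem 1 (Threshold for recovery).** *Assume C1–C3 and A1–A2. Then $\hat S\subseteq S$ whp, and the following holds for each $j\in S$.*

*(a) If $\alpha+\beta<\ell_\mu(j)$, then whp no tree splits on $j$ in a cell where $j$ is visible, and $j\notin\hat S$.*

*(b) If $\mu<1$ and $\alpha+\beta>\ell_\mu(j)$, or if $\mu=1$ and $\beta>\ell_1(j)$, then $j\in\hat S$ whp.*

The two parts match for all $\alpha$ when $\mu<1$, and for $\alpha=0$ when $\mu=1$. Part (a) covers all nodes of the fully grown trees, so lowering $\epsilon$ would not uncover an informative split.

The theorem rests on three propositions, each under the same assumptions. The first shows that large impurity decreases are real. The other two determine which routes occur in the forest.

**Proposition 1.** *Whp, every split with $\Delta\ge\epsilon$ is made on a visible feature in a cell of depth less than $d_\epsilon$. If all $W_i=1$, this holds for any number of trees.*

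**Proposition 2.** *If $c_\mu(R)>\alpha+\beta$, then whp no tree contains $R$.*

**Proposition 3.** *Let $\gamma=\alpha+\beta$ if $\mu<1$, and $\gamma=\beta$ if $\mu=1$. If $c_\mu(R)<\gamma$, then whp some tree contains $R$ with $\Delta\ge\epsilon$ at the last step.*

*Proof of Theorem 1.* Noise features are never visible, so Proposition 1 gives $\hat S\subseteq S$ whp.

A visible split on $j$, together with the signal splits above it, forms a route to $j$. There are finitely many routes. Under the hypothesis of (a), Proposition 2 excludes each of them whp, and then $j\notin\hat S$ by Proposition 1.

For (b), apply Proposition 3 to a cheapest route to $j$. ∎

When $m$ is proportional to $p$, nearly every candidate set contains one of the few best features. The next result shows that the variation left by feature subsampling is then too small.

**Theorem 2 (The bootstrap is necessary).** *Assume C1–C3 and A1, with $m\ge c_0p$ and $\log n=o(\log p/\log\log p)$. Grow every tree on the full data, so that all $W_i=1$. If*

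$$B\le\exp\big(p^{1/(4\log_2 n)}\big),$$

*then whp $\hat S$ contains no feature $j\in S$ with $\ell_1(j)>0$.*

The bound on $B$ eventually exceeds $\exp((\log p)^K)$ for every fixed $K$. With the bootstrap and the same $n$ and $m$, already $p^{\ell_1(j)+\delta}$ trees suffice, for any $\delta>0$.

**Proposition 4.** *Under the assumptions of Theorem 2, whp no tree has a blind split at depth less than $d_\epsilon$.*

*Proof of Theorem 2.* By Proposition 1, a selected feature $j$ ends a route at depth less than $d_\epsilon$. If $\ell_1(j)>0$, this route has a blind step, which Proposition 4 excludes. ∎

## 5 Examples and application

### 5.1 Pure interactions

Let $f=\frac12+\theta\prod_{k\in S}x_k$ with $0<\theta\le\frac12$. A signal feature is visible only when the other $s-1$ are fixed. Hence $\ell_\mu(j)=s-\mu$, which gives the threshold $nBm=p^{s+o(1)}$ wherever Theorem 1 is sharp.

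Below the threshold, whp no cell of the forest fixes all of $S$. Every cell indicator is then orthogonal to the parity. Thus any linear combination of node indicators has squared $L^2$ distance at least $\theta^2$ from $f$. Reweighting trees or refitting leaves cannot help.

### 5.2 Nested interactions

Let $f=\frac12+\frac14x_1x_2+\frac14x_1x_2x_3x_4x_5$. Features 1 and 2 have cost $2-\mu$.

A route to feature 3 must first fix the other four. Features 4 and 5 are blind, as is the earlier of features 1 and 2. Hence $\ell_\mu(3)=5-2\mu$. The lower-order term saves a factor $m$ compared with a parity of order five.

### 5.3 Application to prediction

Let $\hat f(\mathbf x)$ be the average label of the observations that agree with $\mathbf x$ on $\hat S$, or zero if there are none. Let $\deg f$ be the degree of $f$ as a multilinear polynomial.

**Corollary.** *Assume C1–C3 and A1–A2, with $\beta>\deg f-\mu$. Then $\hat S=S$ whp, and $\|\hat f-f\|_{L^2}^2=O_{\mathbb P}(1/n)$.*

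*Proof.* Each $j\in S$ occurs in a monomial with nonzero coefficient. Some assignment of the other variables of this monomial makes $j$ visible, since otherwise the coefficient would vanish. Hence $\ell_\mu(j)\le\deg f-\mu$, and Theorem 1 gives $\hat S=S$ whp. On that event $\hat f$ consists of the sample means over $2^s$ fixed cells. ∎

For a noiseless parity of order at least two, averaging the trees requires $\exp(\Omega(p))$ observations [6]. Screening the splits and refitting requires only $n/\log p\to\infty$.

## 6 Discussion

We have shown that an unmodified RF finds every fixed sparse interaction at nearly logarithmic sample size, and we have determined the exponent of the number of trees this takes. The informative splits are rare, so they have little effect on the averaged prediction. For a parity, the total work has the same exponent as exhaustive search, and we claim no computational advantage there.

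Our bounds leave a gap when $\mu=1$ and $\alpha>0$, namely the range $\ell_1(j)-\alpha\le\beta\le\ell_1(j)$. We also do not treat the boundary of the threshold, and the constants in the proofs are too large to give numerical advice. Theorem 2 uses the fact that ties are resolved in one fixed order.

Binary labels and uniform features enter through Lemma 6, which says that a feature without a mean effect is distributed like noise. With a real-valued response, such a feature can still affect the variance. The corresponding thresholds, and those for dependent features, remain open.

## References

[1] L. Breiman. Random forests. *Machine Learning*, 2001.

[2] K. Lunetta, L. Hayward, J. Segal, P. Van Eerdewegh. Screening large-scale association study data: exploiting interactions using random forests. *BMC Genetics*, 2004.

[3] S. Winham et al. SNP interaction detection with Random Forests in high-dimensional genetic data. *BMC Bioinformatics*, 2012.

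[4] M. Wright, A. Ziegler, I. König. Do little interactions get lost in dark random forests? *BMC Bioinformatics*, 2016.

[5] R. Blum, M. Hiabu, E. Mammen, J. Meyer. Pure interaction effects unseen by Random Forests. arXiv:2406.15500.

[6] Y. S. Tan, J. Klusowski, K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[7] V. Syrgkanis, M. Zampetakis. Estimation and inference with trees and forests in high dimensions. *COLT*, 2020.

[8] C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

[9] J. Klusowski, P. Tian. Large scale prediction with decision trees. *JASA*, 2024.

[10] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. *COLT*, 2022.

[11] M. Behr, Y. Wang, X. Li, B. Yu. Provable Boolean interaction recovery from tree ensemble obtained via random forests. *PNAS*, 2022.

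[12] S. Basu, K. Kumbier, J. Brown, B. Yu. Iterative random forests to discover predictive and stable high-order interactions. *PNAS*, 2018.

[13] G. Louppe, L. Wehenkel, A. Sutera, P. Geurts. Understanding variable importances in forests of randomized trees. *NeurIPS*, 2013.

[14] A. Sutera, C. Châtel, G. Louppe, L. Wehenkel, P. Geurts. Random subspace with trees for feature selection under memory constraints. *AISTATS*, 2018.

[15] D. Page, S. Ray. Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*, 2003.

[16] R. Blum, M. Hiabu, E. Mammen, J. Meyer. Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

[17] B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in deep feature learning: data, compute, width, and luck. *NeurIPS*, 2023.

[18] P. Bühlmann, B. Yu. Analyzing bagging. *Annals of Statistics*, 2002.

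[19] G. Biau, E. Scornet. A random forest guided tour. *TEST*, 2016.

[20] M. Talagrand. A new look at independence. *Annals of Probability*, 1996.

[21] S. Wager, G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[22] A. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 1990.

[23] K. Joag-Dev, F. Proschan. Negative association of random variables, with applications. *Annals of Statistics*, 1983.

## Appendix A: Notations

- Implicit constants may depend on $f$ and on fixed parameters, but not on $p$, the tree or the cell. Inequalities are asserted for large $p$.
- $\xi_k=(x_{1k},\dots,x_{nk})$ is the column of feature $k$. A feature is *free* in $C$ if it is not in $J(C)$.
- The *address* of a node is the string of signs leading to it. Every address in every tree carries an independent candidate set, whether or not the tree reaches it.
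- The *score* of $k$ in $C$ is the pair $(\Delta(C,k),U_k)$, ordered lexicographically. We set $\Delta=-1$ for inadmissible features.
- The *tail value* $\pi(C,k)$ is the probability that a fresh uniform column with a fresh mark scores at least as high as $k$, with the weights, labels and rows of $C$ held fixed. Higher scores have smaller tail values.

Besides the standard inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid, we use Talagrand's inequality [20]. If $F:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, $\xi$ is uniform on $\{-1,1\}^n$, and $M$ is a median of $F(\xi)$, then

$$\mathbb P(|F(\xi)-M|\ge z)\le4e^{-z^2/16}.\tag{3}$$

## Appendix B: Preliminaries

Put $\zeta=(\log\kappa)/\kappa$, so that $\zeta=o(\epsilon)$ and $n\zeta=\log p\,\log\kappa$. The first lemma is a uniform concentration bound of the kind developed in [21].

**Lemma 5.** *Whp the following holds uniformly over all trees and all cells of depth $d\le d_\epsilon$, with $e_d=\sqrt{2^d\zeta}=o(1)$:*

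$$N(C)=n2^{-d}(1+O(e_d)),\qquad \bar y_C=\mathbb E(Y\mid X\in C)+O(e_d).$$

*If $d<d_\epsilon$, every free feature $k$ satisfies $\bar x_{k,C}=O(e_d)$ and is admissible. Moreover, $\Delta(C,k)=O(\zeta)$ if $k$ is not visible, and $\Delta(C,k)=\Omega(2^{-d})$ if it is.*

*Proof.* The number of triples consisting of a tree, such a cell and a label $y$ is at most $2B(2p+1)^{d_\epsilon}=\exp(O(n\zeta))$. The event $\{X\in C,Y=y\}$ has probability at most $2^{-d}$, and $2^{-d}\ge\epsilon/2\gg\zeta$.

By Bernstein's inequality, its empirical frequency differs from its probability by more than $K\sqrt{2^{-d}\zeta}$ with probability at most $2\exp(-K^2n\zeta/6)$. For a large constant $K$, whp no such deviation occurs. The empirical frequencies are then at most $2\cdot2^{-d}$. Given such data, the same bound applies to the difference between the bootstrap frequency and the empirical frequency. This proves the displayed estimates.

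Applying them to $C_+$ and $C_-$ gives the estimate for $\bar x_{k,C}$. By (1), it also gives

$$\Delta(C,k)=(1+o(1))\,2^{-d-2}\big(\mathbb E(Y\mid C_+)-\mathbb E(Y\mid C_-)+O(e_d)\big)^2.$$

The difference of expectations takes finitely many values, all determined by $f$. The last claims follow. ∎

In particular, at depth less than $d_\epsilon$ a visible feature beats every feature that is not visible.

**Proof of Proposition 1.** A cell of depth at least $d_\epsilon$ lies in a cell of depth $d_\epsilon$. By (1) and Lemma 5, all its splits have $\Delta\le N(C)/(4n)<\epsilon$. At smaller depths, features that are not visible have $\Delta=O(\zeta)<\epsilon$. If all $W_i=1$, Lemma 5 needs no union bound over trees. ∎

For a state $\sigma$, let $\mathcal F_\sigma$ be generated by the labels, the weights, the candidate sets, and the columns and marks of the noise features and of the features fixed by $\sigma$.

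**Lemma 6.** *(a) For a fixed tree and a deterministic cell $C$, the tail values of the free noise features are independent and uniform on $(0,1)$. They are independent of the candidate sets.*

*(b) Let $j\in S$ be free and not visible in $\sigma$. Given $\mathcal F_\sigma$, the entries of $\xi_j$ in the rows satisfying $\sigma$ are independent fair signs. Consequently, for an $\mathcal F_\sigma$-measurable cell $C$ with state $\sigma$, the value $\pi(C,j)$ is conditionally uniform.*

*Proof.* For (a), condition on the labels, weights, candidate sets and the columns in $J(C)$. The scores are then independent and have the law that defines $\pi$. The marks make this law atomless, so the tail values are uniform.

For (b), since $Y$ is binary and $j$ is not visible, $X_j$ and $Y$ are independent given $\sigma$. The noise features are independent of $(X_S,Y)$, and the rows are independent. This proves the first claim. The second follows as in (a). ∎

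The last preliminary combines a second moment estimate with concentration, following an idea of Frieze [22].

**Lemma 7.** *Let $\xi$ be uniform on $\{-1,1\}^n$.*

*(a) If $v$ is a unit vector, $u\to\infty$ and $u^2\|v\|_4^4\to0$, then $\mathbb P(\langle v,\xi\rangle\ge u)\ge e^{-(1+o(1))u^2/2}$.*

*(b) Fix $\eta>0$. Let $v_1,\dots,v_G$ be unit vectors with pairwise inner products at most $\eta$. If $G\to\infty$ and $\max_l\|v_l\|_4^4\log G\to0$, then whp*

$$\max_l\langle v_l,\xi\rangle\ge(1-5\sqrt\eta)\sqrt{2\log G}.$$

*Proof.* (a) Fix $\chi>0$, and put $\lambda=(1+\chi)u$ and $Z=\langle v,\xi\rangle$. Under the law with density proportional to $e^{\lambda Z}$, the signs remain independent. Thus $Z$ has variance at most 1 and mean

$$\sum_iv_i\tanh(\lambda v_i)\in\big[\lambda-\lambda^3\|v\|_4^4/3,\ \lambda\big].$$

By Chebyshev's inequality, $u\le Z\le\lambda+2$ eventually has tilted probability at least $3/4$. Using $\log\cosh z\ge z^2/2-z^4/12$, we obtain

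$$\mathbb P(Z\ge u)\ge\tfrac34\exp\big(-\lambda^2/2-2\lambda-\lambda^4\|v\|_4^4/12\big).$$

Since $\chi$ is arbitrary, (a) follows.

(b) Let $u=\sqrt{2\log G}$, and let $T$ count the indices with $\langle v_l,\xi\rangle\ge u$. Part (a) gives $\mathbb ET\ge G^{-o(1)}$. Hoeffding's inequality, applied to $v_l$ and to $v_l+v_{l'}$, gives

$$\mathbb ET^2\le1+G^2e^{-u^2/(1+\eta)}\le2G^{2\eta}.$$

Hence $\mathbb P(T>0)\ge G^{-2\eta-o(1)}$. The maximum is convex and 1-Lipschitz in $\xi$, so (3) forces its median to be at least $(1-4\sqrt\eta-o(1))u$. A second application of (3) proves the claim. ∎

## Appendix C: Below the Threshold

**Proof of Proposition 2.**

*Step 1: depth.* Let $k_0=\lceil2\log_2(2p)\rceil$ and $d_0=\lceil2\log_2n\rceil+2$. The probability that some cell of depth $d_0$ contains $k_0$ observations is at most

$$(2p)^{d_0}n^{k_0}2^{-d_0k_0}\le2^{-k_0}.$$

Every split strictly reduces the number of observations along a path. So whp all trees have depth at most $H=d_0+k_0=O(\log p)$.

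*Step 2: an auxiliary path.* Fix a tree, a row $i$ and depths $d_1<\dots<d_r\le H$. Starting from the whole cube, define a path as follows.

- At depth $d_t$ with $t<r$, fix feature $j_t$ to $b_t$.
- At any other depth below $d_r$, take the highest-scoring free noise candidate $k$ and fix it to $x_{ik}$.

Let $C_t$ be the cell at depth $d_t$. If the tree contains $R$, then for some $i$ and some depths the real path equals this path. In that case, for each $t$, feature $j_t$ is a candidate at $C_t$ and beats all noise candidates there. We bound the probability of this last event for the auxiliary path.

The candidate sets met along one path are independent, uniform, and independent of the data, weights and marks. We may therefore index them by depth, as $M_0,\dots,M_H$.

*Step 3: the price of a route.* Put $\nu=(\log p)^3/m$. By Lemma 6(a), except with probability

$$(2p+1)^H(1-\nu)^{m-s-H}\le e^{-(\log p)^3/3},$$

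every cell $C$ of depth $d\le H$ has a free noise feature in $M_d$ with tail value at most $\nu$. A blind step can then win only if $\pi(C_t,j_t)\le\nu$.

The cell $C_t$ and the tail values from earlier steps are $\mathcal F_{\sigma_{t-1}}$-measurable. By Lemma 6(b), the event $\pi(C_t,j_t)\le\nu$ has conditional probability $\nu$ at a blind step. If $R$ has $b$ blind steps, successive conditioning gives

$$\mathbb P\big(j_t\in M_{d_t}\text{ for all }t,\ \ \pi(C_t,j_t)\le\nu\text{ for all blind }t\big)=(m/p)^r\nu^b=p^{-c_\mu(R)+o(1)}.$$

There are at most $Bn(H+1)^r=p^{\alpha+\beta+o(1)}$ choices in Step 2. A union bound completes the proof. ∎

## Appendix D: Above the Threshold

Fix a route $R$ with $c_\mu(R)<\gamma$. Choose $\delta\in(0,1)$ and then $\eta\in(0,1/25)$ such that

$$(\alpha+3s)\delta<\gamma-c_\mu(R),\qquad(1-5\sqrt\eta)^2(1+3\delta)\ge1+2\delta.\tag{4}$$

Let $D$ be a fixed integer, large enough for Lemmas 8 and 9 below. We distinguish two cases.

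- In the *deep case*, $\mu<1$ and $\alpha>0$, and we put $h=\lfloor(1-\delta)\log_2n\rfloor$.
- In the *shallow case*, which covers all other parameters, we put $h=2D$. Here $\gamma=\beta$.

In both cases $h\ge2D$ and $2^h\epsilon\to0$. In particular, $h+s+D<d_\epsilon$.

Call a tree *regular* if $\sum_iW_i^8\le5000n$ and $\max_iW_i\le\log n$. A given tree is regular whp. Indeed, the moments of $W_i$ are at most those of a Poisson variable with mean one, so $\mathbb EW_i^8\le4140$. Increasing functions of distinct multinomial counts have nonpositive covariance [23], so $\operatorname{Var}(\sum_iW_i^8)=O(n)$. Finally, $\mathbb P(W_i\ge k)\le1/k!$.

Take a regular tree and an address of length $h$ such that the $h$ candidate sets leading to it avoid $S$. Follow the address, always fixing the highest-scoring free candidate. We call the resulting cell a *trunk*. Trunks fix only noise features, and their construction does not use the signal columns. On the event of Lemma 5 they are nodes of their trees.

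For a tree and a cell $C$, define

$$a_C=\big(W_i(y_i-\bar y_C)\mathbf 1\{\mathbf x_i\in C\}\big)_{i\le n},\qquad v_C=a_C/\|a_C\|,\qquad Z(C,k)=\langle v_C,\xi_k\rangle,$$

with $v_C=0$ if $N(C)=0$ or $a_C=0$. By (1), the features in $C$ are ranked by $Z(C,k)^2/(1-\bar x_{k,C}^2)$. A *rival* is a free noise feature with $Z(C,k)^2>2(1+\delta)\log m$.

**Lemma 8.** *Whp the following holds uniformly over regular trees and over cells of depth at most $h+s$ whose state is one of $\sigma_0,\dots,\sigma_{r-1}$.*

*(a) $v_C$ is a unit vector, and $\|v_C\|_4^4=O(2^h/n)=o(1/\log p)$.*

*(b) If $C'$ fixes at least $D$ features that are free in $C$, then $|\langle v_C,v_{C'}\rangle|\le\eta$. The two vectors may belong to different trees.*

*(c) $C$ has $O(p/m)$ rivals.*

*Proof.* We first show that whp, for all regular trees and all cells of depth $d\le h+s+D$,

$$\sum_{\mathbf x_i\in C}W_i^4\le K_0n2^{-d},\qquad K_0=30000.\tag{5}$$

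Given the weights, the summands are independent and the mean is at most $5000\,n2^{-d}$. In the shallow case, Hoeffding's inequality and $\sum_iW_i^8\le5000n$ bound the failure probability by $e^{-\Omega(n)}$. There are $p^{O(1)}$ pairs of a tree and a cell. In the deep case, the summands are at most $(\log n)^4$, so Chernoff's bound gives $\exp(-\Omega(n^\delta/(\log n)^4))$. There are $\exp(O(\log^2p))$ pairs. This proves (5).

Each of the listed states can be refined to $\sigma_{r-1}$, in which a feature is visible. The conditional mean of $Y$ in each therefore lies strictly between 0 and 1. By Lemma 5 and $W_i^2\ge W_i$,

$$\|a_C\|^2\ge N(C)\,\bar y_C(1-\bar y_C)\ge c_fn2^{-d(C)},$$

where $c_f>0$ depends only on $f$. Together with (5), this gives (a).

For (b), the set $C\cap C'$ lies in a cell of depth $d(C)+D$. By Cauchy–Schwarz and (5),

$$\langle v_C,v_{C'}\rangle^2\le\sum_{\mathbf x_i\in C\cap C'}v_{C,i}^2\le K_02^{-D}/c_f.$$

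This is at most $\eta^2$ when $D$ is large.

For (c), condition on $v_C$. The free noise features are rivals independently, each with probability at most $2m^{-1-\delta}$ by Hoeffding's inequality. For $L=\lceil Kp/m\rceil$ with $K\ge1$, the probability of at least $L$ rivals is at most $(2e\,m^{-\delta})^L$. We sum over at most $B(2p+1)^{h+s}$ pairs of a tree and a cell. In the shallow case the sum tends to zero for a large constant $K$. In the deep case it does so because $L$ grows as a power of $p$. ∎

The next lemma shows that different trees enter substantially different cells.

**Lemma 9.** *If $D$ is large enough, then whp any two trunks from different trees share at most $D$ features.*

*Proof for $\mu<1$.* Fix two trees and an address in each. Condition on everything except the candidate sets of the second tree. This determines the first trunk, if it exists. Each candidate set along the second address meets the $h$ features of that trunk with probability at most $hm/p$, independently.

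The probability of sharing more than $D$ features is therefore at most $h^D(hm/p)^D=p^{-(1-\mu)D+o(1)}$. There are at most $p^{2(\alpha+\beta)+o(1)}$ pairs, so it suffices to take $D>2(\alpha+\beta)/(1-\mu)$.

*Proof for $\mu=1$.* Now $h=2D$. Let $q=\mathbb EY$ and $q_*=\min(q,1-q)>0$. For a regular tree, put $w=(W_i(y_i-q))_{i\le n}$. Then $q_*^2n\le\|w\|^2\le5000n$.

*Step 1: bootstrap samples differ.* For two trees, the number of rows with $W_i\ge1$ and $W_i'=0$ has mean $(e^{-1}-e^{-2}+o(1))n$. It changes by at most one when one of the $2n$ bootstrap draws changes. By McDiarmid's inequality, it is at least $n/5$ except with probability $e^{-\Omega(n)}$.

On these rows $w'$ vanishes, while $w$ has squared norm at least $q_*^2n/5$. Hence whp all pairs of distinct regular trees satisfy

$$0\le\frac{\langle w,w'\rangle}{\|w\|\,\|w'\|}\le\varrho:=\sqrt{1-q_*^2/25000}<1.\tag{6}$$

Set $\tau=(1-\varrho)/(1+\varrho)$, $\omega=\tau/8$ and $u=\sqrt{2(1-\omega)\log p}$. The constant $\tau$ does not depend on $D$.

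*Step 2: every trunk split has a large statistic.* Fix a regular tree, an address, and a cell $C$ of depth $d<h$ that fixes only noise features. Condition on the candidate set and on $v_C$, and suppose that $v_C$ satisfies Lemma 8(a).

There are $p^{1-o(1)}$ free noise candidates. By Lemma 7(a), each has $Z^2\ge2(1-\omega/2)\log p$ with probability at least $p^{-1+\omega/2-o(1)}$, independently. The probability that none does is at most $\exp(-p^{\omega/2-o(1)})$. Take a union bound over the $p^{O(1)}$ choices and use $\bar x_{k,C}=o(1)$. Whp every split leading to a trunk then has

$$Z(C,k)^2\ge(2-\omega-o(1))\log p.\tag{7}$$

We now replace $Z$ by a sum of independent terms. By Hoeffding's inequality, given the weights and labels,

$$\Big|\sum_{\mathbf x_i\in C}w_i^2-2^{-d}\|w\|^2\Big|\le n\kappa^{-1/4}$$

except with probability $\exp(-\Omega(\sqrt\kappa\log p))$. So this holds whp for all the above choices. Since $\bar y_C-q=o(1)$, it follows that $\|a_C\|=(1+o(1))2^{-d/2}\|w\|$. Also, by Lemma 5,

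$$\sum_{\mathbf x_i\in C}w_ix_{ik}-\langle a_C,\xi_k\rangle=(\bar y_C-q)N(C)\,\bar x_{k,C}=O(n\zeta)=o\big(\sqrt{n\log p}\big).$$

Define

$$\phi_{C,k}(\mathbf x)=2^{d(C)/2}x_k\mathbf 1\{\mathbf x\in C\},\qquad L(C,k)=\frac1{\|w\|}\sum_iw_i\,\phi_{C,k}(\mathbf x_i).$$

By (7), whp every split leading to a trunk has $|L(C,k)|\ge u$.

*Step 3: shared features are unlikely.* Condition on the labels and on regular weights for two trees satisfying (6). Fix two signed sequences, each of $h$ distinct noise features, with exactly $g$ features in common. There are $O(p^{2h-g})$ such pairs. Each pair defines $2h$ statistics $L$. Fix also the signs that these statistics are to have, which costs a constant factor.

Let $\Lambda$ be the sum of the $2h$ statistics with these signs, with weight $1$ for unshared features and weight $1/(1+\varrho)$ for shared ones.

Along one sequence, the functions $\phi$ are centered and orthonormal under the uniform law. The function belonging to an unshared feature is odd in that feature, so it is orthogonal to all functions of the other sequence. The two signed sums over shared features each have variance $g$. By (6) and Cauchy–Schwarz, their covariance is at most $\varrho g$. Therefore

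$$\operatorname{Var}\Lambda\le V:=2(h-g)+\frac{2g}{1+\varrho}=2h-g+\tau g.$$

If all the signed statistics are at least $u$, then $\Lambda\ge Vu$.

Write $\Lambda=\sum_i\Lambda_i$ as a sum over rows. The terms are independent and centered, and $|\Lambda_i|\le\rho_i$ for numbers $\rho_i=O((W_i+W_i')/\sqrt n)$. We have

$$\log\mathbb Ee^{u\Lambda_i}\le\tfrac12u^2\,\mathbb E\Lambda_i^2+(u\rho_i)^3.$$

This follows from Taylor's formula if $u\rho_i\le1$, and from $u\Lambda_i\le(u\rho_i)^3$ otherwise. By regularity, $\sum_i(u\rho_i)^3=O(u^3/\sqrt n)=o(\log p)$. Markov's inequality now gives

$$\mathbb P(\Lambda\ge Vu)\le p^{-(1-\omega)V+o(1)}.$$

Sum over the pairs of sequences and use $V\le2h=4D$. For each $g>D$ the result is at most

$$p^{-\tau g+4D\omega+o(1)}\le p^{-\tau D/2+o(1)}.$$

If $D>4\beta/\tau$, a union bound over the pairs of trees finishes the proof. ∎

**Proof of Proposition 3.** We construct families $\mathcal A_0,\dots,\mathcal A_{r-1}$ of cells, each cell attached to a tree and an address. The cells of $\mathcal A_t$ have depth $h+t$ and state $\sigma_t$, and they lie in distinct trunks.

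Let $\mathcal G_t$ be generated by the labels, the weights, the noise columns and their marks, the columns $\xi_{j_1},\dots,\xi_{j_t}$, and the candidate sets at depths less than $h+t$. The family $\mathcal A_t$ will be $\mathcal G_t$-measurable. Writing $c^{(t)}$ for the cost of the first $t$ steps of $R$, we show that whp

$$|\mathcal A_t|\ge p^{\gamma-\alpha\delta-c^{(t)}-3t\delta-o(1)}.\tag{8}$$

By (4), the limiting exponent is positive for every $t\le r$.

*Start.* Let $\mathcal A_0$ consist of all trunks. In the shallow case, A1 implies that each tree has a trunk with probability bounded away from zero, independently, and $B\to\infty$. In the deep case, each of the $B2^h$ pairs of a tree and an address fails to give a trunk with probability at most $o(1)+hsm/p=o(1)$. By Markov's inequality, at least half of them give one whp. In both cases (8) holds for $t=0$.

*Drawing the candidates.* Given $\mathcal A_{t-1}$, let $\mathcal A_t'$ consist of those of its cells whose candidate set contains $j_t$, no other signal feature and no rival. The rivals are $\mathcal G_{t-1}$-measurable. These candidate sets are independent of each other and of $\mathcal G_{t-1}$.

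By Lemma 8(c), each set has to avoid some number $L=O(p/m)$ of features. It does so and contains $j_t$ with probability at least

$$\frac mp\Big(1-\frac m{p-L}\Big)^L=\Omega(m/p),$$

where we used A1. Chernoff's bound gives $|\mathcal A_t'|\ge|\mathcal A_{t-1}|\,p^{-(1-\mu)-o(1)}$ whp.

*A visible step.* Retain all of $\mathcal A_t'$. By Lemma 5, $j_t$ is the best candidate in each of these cells.

*A blind step.* Retain the cells of $\mathcal A_t'$ with

$$Z(C,j_t)\ge\sqrt{2(1+2\delta)\log m}.$$

Their candidate sets contain no rival, and $\bar x_{k,C}=o(1)$ uniformly, so $j_t$ is again the best candidate.

To count the retained cells, condition on $\mathcal G_{t-1}$ and on the candidate sets just drawn. This determines the vectors $v_C$ for $C\in\mathcal A_t'$. They are supported on rows satisfying $\sigma_{t-1}$, where $\xi_{j_t}$ is still uniform by Lemma 6(b).

Vectors from the same tree have disjoint supports. For cells from different trees, Lemma 9 and $h\ge2D$ show that Lemma 8(b) applies. Thus whp all pairwise inner products are at most $\eta$ and Lemma 8(a) holds. Both properties are determined by the conditioning.

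Divide $\mathcal A_t'$ into groups of size $G=\lceil m^{1+3\delta}\rceil$, discarding a remainder. By Lemma 7(b) and (4), each group contains a retained cell with conditional probability $1-o(1)$, uniformly. By Markov's inequality, whp at least half of the groups do. So at least $|\mathcal A_t'|\,p^{-\mu-3\delta-o(1)}$ cells are retained.

*Conclusion.* For $t<r$, let $\mathcal A_t$ consist of the halves $\{x_{j_t}=b_t\}$ of the retained cells. The estimates above give (8).

On the event of Lemma 5, all cells encountered contain both labels, and all their free features are admissible. By induction they are nodes of their trees and are split as described. The last step is visible, and $\mathcal A_r'$ is nonempty whp. Each of its nodes is split on $j_r$ with $\Delta=\Omega(2^{-h})\ge\epsilon$. ∎

## Appendix E: Forests without the Bootstrap

**Proof of Proposition 4.** Put $Q=p^{1/(4\log_2n)}$ and $L=\lceil3Q/c_0\rceil$. The assumptions give $(\log p)^2\le Q=p^{o(1)}$ and $d_\epsilon\le\log_2n$. Since all $W_i=1$, the scores in a cell are the same for every tree.

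A candidate set misses the $L$ best free noise features of its node with probability at most $(1-c_0)^L\le e^{-3Q}$. The forest has at most $ne^Q$ nodes of depth less than $d_\epsilon$. So whp every split at such a node uses a feature that scores at least as high as the $L$-th best free noise feature.

On this event, every such node is described by an *itinerary*. At each level the itinerary gives a sign, together with either a signal feature or a rank in $[L]$ among the free noise features. The number of itineraries is at most

$$\big(2(L+s)\big)^{d_\epsilon}\le Q^{2\log_2n}=\sqrt p.$$

A fixed itinerary has a deterministic state $\sigma$, and the cell it describes is $\mathcal F_\sigma$-measurable.

Put $\nu=Q^2/p$. In a deterministic cell of depth less than $d_\epsilon$, consider the number of free noise features with tail value at most $\nu$. By Lemma 6(a), it is binomial with mean at least $Q^2/2\ge2L$. It is therefore at least $L$ except with probability $e^{-Q^2/16}$. There are $\exp(O(\log^2p))$ such cells, so whp this holds for all of them.

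A blind split on $j$ at depth less than $d_\epsilon$ now requires $\pi(C,j)\le\nu$ for the cell $C$ of some itinerary in whose state $j$ is free and not visible. By Lemma 6(b) and a union bound, this has probability at most

$$s\sqrt p\,\nu=p^{-1/2+o(1)}\to0.\qquad∎$$
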